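\documentclass[runningheads]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb}
\newcommand{\Settle}{\mathrm{Settle}}
\newcommand{\Osc}{\mathrm{Osc}}

\begin{document}
\title{Turnover in Public Goods Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how often the agents of a network must change their minds as a public
good becomes cheaper. Each of $n$ identical agents on an undirected graph
produces the good iff fewer than $k$ of its neighbors do, and a falling cost
raises $k$ from $0$ to $n$. We may choose any pure Nash equilibrium for each $k$,
and we count the total number of strategy changes, which we call the turnover.
The turnover is $n$ if no producer ever quits, and it is never more than $n^2$.
We prove that the least achievable turnover is $\Theta(n^{3/2})$ in the worst
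case. A polynomial time algorithm achieves $7n^{3/2}$ on every graph, while on
some graphs a constant fraction of the agents must each quit $\Omega(\sqrt n)$
times. It is NP-hard to distinguish graphs that allow turnover $n$ from graphs
that require $\Omega(n^{3/2})$, so unless P$=$NP the approximation ratio of the
algorithm is optimal up to a constant. Finally, for two thresholds $1\le a<b$,
nested equilibria always exist if $b=a+1$, and deciding their existence is
NP-complete for every other pair.
\end{abstract}

\section{Introduction}

Consider a community whose members decide whether to pay for something that also
serves their neighbors, such as testing a new crop or taking a vaccine. Over
time the price drops. One would expect members to join the effort one after
another, and then to stay. But every newcomer makes free riding more attractive
to its neighbors, so a lower price can cause an old producer to quit. This paper
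determines how much of this back and forth is unavoidable.

We use the strict, fully homogeneous model of \emph{public goods games on graphs}
studied by Gilboa and Nisan \cite{GN}. The agents are the $n$ nodes of an
undirected graph, and each either produces the good or does not. A pattern, common
to all agents, lists the best response to each number of producing neighbors.
Suppose that producing costs $c$, and that $j$ units of the good in an agent's
closed neighborhood are worth $f(j)$ to it, where $f$ is increasing and strictly
concave. If $f(k+1)-f(k)<c<f(k)-f(k-1)$, the pattern is
\[T_k=[\underbrace{1,\dots,1}_{k},0,0,0,\dots].\]
A falling cost therefore takes the game through $T_0,T_1,T_2,\dots$ in this
order. We call $k$ the \emph{threshold}.

\vspace{0.1in}
\noindent
{\bf Turnover in a public goods game:} Given a graph $G$, choose for every
$k\ge0$ the set $S_k$ of producers in some pure Nash equilibrium for $T_k$, so as
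to minimize the \emph{turnover} $\sum_{k\ge1}|S_k\triangle S_{k-1}|$. The minimum
is denoted by $\tau(G)$.
\vspace{0.1in}

Each of these games is well understood on its own. The equilibria for the
Best-Shot pattern $T_1$ are the maximal independent sets \cite{BK}. The
At-Most-Single-Neighbor pattern $T_2$ was solved in \cite{GN}, and Klimm and
Stahlberg \cite{KS} proved that best responses converge in polynomial time for
every $T_k$. Existence also follows from a theorem of Favaron \cite{Favaron} on
$k$-domination. For all finite non-monotone patterns, deciding whether a
non-trivial equilibrium exists is NP-complete under Turing reductions
\cite{GN,Gilboa}.

Much less is known about how the equilibria for different thresholds fit
together. In games of strategic complements the extreme equilibria move
monotonically with a parameter \cite{MR}. In games of strategic substitutes, like
ours, monotonicity requires extra conditions \cite{RS}. Our question comes from
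the algorithm of \cite{GN} for $T_2$, which adds producers to a well chosen
maximal independent set. As a by-product, it shows that one can always have
$S_1\subseteq S_2$. If this could be continued to a chain
$S_1\subseteq S_2\subseteq S_3\subseteq\cdots$, we would have $\tau(G)=n$. To our
knowledge the turnover has not been studied, and nothing better than the trivial
worst-case bounds $\Omega(n)$ and $O(n^2)$ was known. Our main result is that
neither is the truth.

\vspace{0.1in}
\noindent
{\bf Theorem:} For every graph on $n$ nodes, equilibria with turnover at most
$7\sum_v\sqrt{\deg(v)+1}\le 7n^{3/2}$ can be found in polynomial time. There are
graphs in which $\Omega(n)$ agents change their strategy $\Omega(\sqrt n)$ times
each, however the equilibria are chosen.
\vspace{0.1in}

The algorithm leaves the agents to their best responses, and intervenes only when
the threshold is a perfect square. Its analysis charges strategy changes to the
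potential function of \cite{Favaron,KS}. A similar accounting appears in physics:
P\'azm\'andi, Zar\'and and Zim\'anyi \cite{PZZ} bound the number of spin flips
during a sweep of a magnetic field by the energy dissipated, and for random
Gaussian couplings their scaling argument also gives the order $n^{3/2}$. On
arbitrary graphs this accounting alone gives a quadratic bound, and our saving
comes from the interventions. The saving also depends on homogeneity: with two
types of agents, a quadratic turnover can be unavoidable
(Remark~\ref{rem_types}).

Since $\tau(G)\ge n$, the algorithm approximates $\tau(G)$ within a factor of
$7\sqrt n$. Unless P$=$NP, only the constant can be improved.

\vspace{0.1in}
\noindent
{\bf Theorem:} It is NP-hard to distinguish graphs with $\tau(G)=n$ from graphs
with $\tau(G)=\Omega(n^{3/2})$.
\vspace{0.1in}

We also find exactly which pairs of patterns behave like $T_1$ and $T_2$.

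\vspace{0.1in}
\noindent
{\bf Theorem:} Fix $1\le a<b$. If $b=a+1$, every graph has equilibria
$S_a\subseteq S_b$, which can be found in polynomial time. Otherwise, deciding
whether such equilibria exist is NP-complete.
\vspace{0.1in}

Our upper bound uses a planner who selects the equilibria, and our lower bound
uses a large clique. We do not know whether either is needed.

\vspace{0.1in}
\noindent
{\bf Open Problem 1:} Determine the worst-case minimum turnover when every $S_k$
must be reached from $S_{k-1}$ by best responses.

\vspace{0.1in}
\noindent
{\bf Open Problem 2:} Determine the largest value of $\tau(G)$ over bipartite
graphs with $n$ nodes.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Patterns} & \textbf{Result} & \textbf{Reference}\\
\hline
$T_k$ & an equilibrium always exists & \cite{Favaron,KS}\\
\hline
$T_1,T_2$ & nested equilibria always exist & \cite{GN}\\
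$T_a,T_{a+1}$ & nested equilibria always exist & Theorem \ref{thm_pairs}\\
$T_a,T_b$ ($1\le a\le b-2$) & deciding nestedness is NP-complete & Theorem \ref{thm_pairs}\\
\hline
 & worst-case turnover $\Theta(n^{3/2})$ & Theorems \ref{thm_lower}, \ref{thm_upper}\\
$T_0,T_1,T_2,\dots$ & $\Theta(n\sqrt\Delta)$ for degree $\le\Delta<n$ & Corollary \ref{cor_degree}, Theorem \ref{thm_upper}\\
 & approximability $\Theta(\sqrt n)$ if P$\ne$NP & Theorems \ref{thm_poly}, \ref{thm_gap}\\
\hline
\end{tabular}
\end{center}
\caption{\label{table_results}Earlier and new results on decreasing patterns.}
\end{table}

Section \ref{sec_model} fixes the notation. Section \ref{sec_lower} works through
a few small examples and then proves the lower bound, and Section \ref{sec_upper}
gives the matching algorithm. Section \ref{sec_more} treats approximation, pairs
of patterns, and the number of agents who change their strategy very often.
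Table \ref{table_results} collects the main statements.

\section{Model and Notation}
\label{sec_model}

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, and let $N(v)$ be the
set of neighbors of $v$, which does not contain $v$. We identify a strategy
profile with its set of producers $S\subseteq V$. As in \cite{GN}, the members of
$N(v)\cap S$ are called the \emph{supporting neighbors} of $v$. Their number is
denoted by $d_S(v)$, and $e(S)$ is the number of edges with both ends in $S$.

\begin{definition}
A set $S$ is a \textbf{$k$-equilibrium} if it is a pure Nash equilibrium for the
pattern $T_k$, that is,
\[\forall v\in V\quad v\in S\iff d_S(v)<k.\]
\end{definition}

The only $0$-equilibrium is $\emptyset$. A node $v$ belongs to every
$k$-equilibrium with $k>\deg(v)$, so for $k\ge n$ the only $k$-equilibrium is $V$.

\begin{definition}
A \textbf{schedule} is a sequence $S_0,S_1,S_2,\dots$ in which each $S_k$ is a
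$k$-equilibrium. A node \textbf{switches} at $k\ge1$ if it lies in
$S_k\triangle S_{k-1}$. The \textbf{turnover} of the schedule is the total number
of switches, and $\tau(G)$ is the least turnover of a schedule of $G$.
\end{definition}

\begin{definition}
A schedule is \textbf{nested} if $S_{k-1}\subseteq S_k$ for all $k\ge1$.
\end{definition}

Every node switches at least once and at most $n$ times. Hence
$n\le\tau(G)\le n^2$, and $\tau(G)=n$ iff $G$ has a nested schedule.

\section{Graphs with High Turnover}
\label{sec_lower}

This section proves the lower bound. Its construction is also the basis of the
hardness of approximation in Section \ref{sec_gap}.

\begin{theorem}
\label{thm_lower}
Let $2\le h\le t$ and $n\ge40ht$ be integers. There is a graph with $n$ nodes,
$\binom h2$ of which switch at least $2t+1$ times each in every schedule. In
particular, taking $h=t=\lfloor\sqrt{n/40}\rfloor$ gives
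$\tau(G)=\Omega(n^{3/2})$.
\end{theorem}

It helps to see some small cases first. In a clique the nodes may join one at a
time, in any order, so there is a nested schedule. In a star with $d\ge2$ leaves
the choice of equilibrium matters. If $S_1$ consists of the center, then the
center must quit at $k=2$. If $S_1$ consists of the leaves, then the center waits
until $k=d+1$ and nobody quits. Now take a tree whose root has four children,
each with two leaves of its own. At $k=2$ the leaves produce, so the children do
not, and so the root does. At $k=4$ the children produce, since their degree is
$3$, and so the root does not. Here the root quits in every schedule.

To make many nodes quit many times we use three layers. A \emph{clock}, whose
nodes join in batches of $3h$, turns $h$ \emph{hubs} on and off $t$ times. The
batches are large enough that each hub can have $h-1$ further neighbors without
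being disturbed by them. This leaves room for about $h^2$ \emph{followers}, which
do the opposite of the hubs. The difficulty is that a follower sees only two
hubs, so it must stay on the verge of switching while the threshold grows by
$3ht$. A \emph{reservoir} will absorb this growth.

\bigskip
It is convenient to describe the construction with a fixed amount of extra
support at each node. An \emph{offset graph} is a graph in which every node $v$
has an integer \emph{offset} $o(v)$. The \emph{load} of $v$ under a set $S$ is
$d_S(v)+o(v)$. For any integer $k$, possibly negative, a $k$-equilibrium of an
offset graph is a set $S$ consisting of exactly the nodes whose load under $S$ is
less than $k$.

Offsets can be removed as follows. Let $H$ be an offset graph with at most $M$
nodes and with offsets in $[-M,M]$. Add an independent set $P$ of $3M$
\emph{Pool Nodes}, join each node $v$ of $H$ to $2M+o(v)$ of them, and forget the
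offsets. We denote the resulting graph, which has at most $4M$ nodes, by
$G(H,M)$. The Pool Nodes play the role of the Antenna nodes of \cite{GN}, but are
shared in order to keep the graph small.

\begin{lemma}
\label{lem_pool}
For $k>-M$, the $(2M+k)$-equilibria of $G(H,M)$ are exactly the sets $P\cup S$
where $S$ is a $k$-equilibrium of $H$. If $H$ has $k$-equilibria $S_k$ with
$S_k\subseteq S_{k+1}$ for all $k>-M$, then $G(H,M)$ has a nested schedule.
\end{lemma}

\begin{proof}
A Pool Node has degree at most $M<2M+k$, so its best response is to produce.
Under $P\cup S$, a node $v$ of $H$ has $2M+o(v)+d_S(v)$ supporting neighbors,
which is less than $2M+k$ iff its load in $H$ is less than $k$. This proves the
first claim.

Under the set $P$, a Pool Node has no supporting neighbors and every other node
has at least $M$. Hence $P$ is an equilibrium for each of the thresholds
$1,\dots,M$, and
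$\emptyset,P,\dots,P,P\cup S_{1-M},P\cup S_{2-M},\dots$ is a nested schedule.
\qed
\end{proof}

The next lemma describes how a reservoir works.

\begin{lemma}
\label{lem_reservoir}
Let $K$ be a clique in an offset graph, and let $R\subseteq K$ consist of nodes
with offset $-r$ and with no neighbors outside $K$. Suppose that $0\le k+r<|R|$,
and that at most $k+r$ nodes of $K$ have an offset other than $-r$. Then in every
$k$-equilibrium $S$:
\begin{enumerate}
\item $|S\cap K|=k+r$.
\item A node of $K$ with offset $-r$ and with a supporting neighbor outside $K$
does not produce.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=|S\cap K|$. If $m>k+r$, then $S\cap K$ contains a node with offset $-r$.
Its load is at least $m-1-r\ge k$, which is impossible for a producer. So
$m\le k+r<|R|$, and some node of $R$ does not produce. The load of that node is
exactly $m-r$, which gives $m\ge k+r$. A node as in the second claim has load at
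least $(m-1)+1-r=k$.
\qed
\end{proof}

We now define the \emph{Oscillator Gadget} $\Osc(h,t)$. Let $q=3ht$. The gadget
is an offset graph with the following nodes.
\begin{itemize}
\item There are $h$ \emph{Hub Nodes}, with offset $0$.
\item There are $t$ groups $C_1,\dots,C_t$ of $3h$ \emph{Clock Nodes} each. The
nodes of $C_i$ have offset $(3i-2)h$, and are adjacent to all Hub Nodes.
\item For each pair of Hub Nodes there is a \emph{Follower Node}, with offset
$-q-1$, which is adjacent to both members of the pair.
\item There are $2q+1$ \emph{Reservoir Nodes}, with offset $-q$.
\end{itemize}
The Follower Nodes and the Reservoir Nodes together form a clique $K$, and there
are no other edges. The number of nodes is
$3q+h+\binom h2+1\le 9ht+h^2\le10ht$.

\begin{lemma}
\label{lem_hubs}
For $0\le j\le t$, no Hub Node produces in any $3jh$-equilibrium of $\Osc(h,t)$.
For $0\le j<t$, all Hub Nodes produce in every $(3j+1)h$-equilibrium.
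\end{lemma}

\begin{proof}
Let $k\in\{3jh,(3j+1)h\}$. The load of a node of $C_i$ is always between
$(3i-2)h$ and $(3i-1)h$. It is thus less than $k$ if $i\le j$, and at least $k$ if
$i>j$. So exactly $3jh$ Clock Nodes produce. The remaining neighbors of a Hub Node
are $h-1$ Follower Nodes, so its load is at least $3jh$ and less than $(3j+1)h$.
\qed
\end{proof}

\begin{lemma}
\label{lem_followers}
For $0\le j\le t$, all Follower Nodes produce in every $3jh$-equilibrium of
$\Osc(h,t)$. For $0\le j<t$, no Follower Node produces in any
$(3j+1)h$-equilibrium.
\end{lemma}

\begin{proof}
Each of these thresholds $k$ lies in $[0,q]$, and there are $\binom h2\le q$
Follower Nodes. By Lemma \ref{lem_reservoir} with $r=q$, exactly $k+q$ nodes of
$K$ produce. If no Hub Node produces, a Follower Node has load at most
$(k+q)-q-1<k$. If all Hub Nodes produce, it has load at least $(k+q-1)+2-q-1=k$.
The claim now follows from Lemma \ref{lem_hubs}.
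\qed
\end{proof}

\begin{proof}\textit{(Theorem \ref{thm_lower})}
Let $M=10ht$. Take $G(\Osc(h,t),M)$, which has at most $40ht$ nodes, and add
isolated nodes until there are $n$. Consider the thresholds $2M+k$ for
\[k=0,\ h,\ 3h,\ 4h,\ \dots,\ (3t-3)h,\ (3t-2)h,\ 3th.\]
By Lemmas \ref{lem_pool} and \ref{lem_followers}, in every schedule each Follower
Node alternates between producing and not producing along these $2t+1$
thresholds, and it produces at the first of them. It does not produce at
threshold $0$, so it switches at least $2t+1$ times.
\qed
\end{proof}

\begin{corollary}
\label{cor_degree}
For $1\le\Delta<n$ there is a graph $G$ with $n$ nodes, maximum degree at most
$\Delta$, and $\tau(G)=\Omega(n\sqrt\Delta)$.
\end{corollary}

\begin{proof}
For $\Delta<160$ this follows from $\tau(G)\ge n$. Otherwise, Theorem
\ref{thm_lower} gives a graph on $\Delta$ nodes that requires turnover
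$\Omega(\Delta^{3/2})$. Take $\lfloor n/\Delta\rfloor$ disjoint copies of it and
add isolated nodes.
\qed
\end{proof}

\section{Algorithm for Low-Turnover Schedules}
\label{sec_upper}

We now show that the graphs of Section \ref{sec_lower} are the worst possible, up
to a constant factor. We first give an algorithm that uses exact optimization,
and then replace the optimization by local improvement, as is done for $T_2$ in
\cite{GN}. Both algorithms use the potential function
\[\Phi_k(S)=(2k-1)|S|-2e(S).\]
Let $\Settle_k(S)$ be the outcome of the following process: start from $S$, and as
long as some node is not playing its best response under $T_k$, change the
strategy of the first such node. The next lemma is essentially that of \cite{KS}
(see also \cite{Favaron}), and we include its short proof.

\begin{lemma}
\label{lem_settle}
Every step of the process increases $\Phi_k$ by at least $1$. Consequently,
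$S'=\Settle_k(S)$ is a $k$-equilibrium, it is computed in time polynomial in $n$
and $k$, and $|S'\triangle S|\le\Phi_k(S')-\Phi_k(S)$. Every maximizer of $\Phi_k$
is a $k$-equilibrium.
\end{lemma}

\begin{proof}
A node that joins has $d\le k-1$ supporting neighbors, and adds $2k-1-2d\ge1$ to
$\Phi_k$. A node that quits has $d\ge k$ supporting neighbors, and adds
$2d-(2k-1)\ge1$. The rest follows, as $|\Phi_k|=O(kn+n^2)$.
\qed
\end{proof}

Our algorithms receive a list of \emph{checkpoints} $0=k_0<k_1<\dots<k_p$, where
$n\le k_p\le4n$. These are the thresholds at which the planner intervenes. The
algorithms output $S_0,\dots,S_{k_p}$, and all later sets equal $V$. The
\emph{square checkpoints} are $k_j=j^2$ for $0\le j\le p=\lceil\sqrt n\rceil$.

\begin{algorithm}
\caption{Schedule by Exact Optimization}
\label{alg_exact}
\hspace*{\algorithmicindent}\textbf{Input} graph $G$ and checkpoints $k_0,\dots,k_p$\\
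\hspace*{\algorithmicindent}\textbf{Output} a schedule of $G$
\begin{algorithmic}[1]
\For{$k=0,1,\dots,k_p$}
  \If{$k$ is a checkpoint}
    \State $S_k\gets$ a maximizer of $\Phi_k$
  \Else
    \State $S_k\gets\Settle_k(S_{k-1})$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis needs only two properties of the output.

\begin{definition}
\label{def_anchored}
A schedule is \textbf{anchored} at the checkpoints $k_0,\dots,k_p$ if:
\begin{enumerate}
\item $S_k=\Settle_k(S_{k-1})$ for every $k\le k_p$ that is not a checkpoint.
\item $\Phi_a(S_k)\le\Phi_a(S_a)$ for every checkpoint $a$ and every $k\le k_p$.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm_upper}
Every schedule that is anchored at the square checkpoints has turnover at most
$7\sum_{v\in V}\sqrt{\deg(v)+1}$. Algorithm \ref{alg_exact}, given these
checkpoints, outputs such a schedule. Hence, if $G$ has maximum degree $\Delta$,
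then $\tau(G)\le7n\sqrt{\Delta+1}\le7n^{3/2}$.
\end{theorem}

The key point is that between two checkpoints, the number of switches is
controlled by the \emph{net} growth in the number of producers.

\begin{lemma}
\label{lem_window}
If $a<b$ are consecutive checkpoints of an anchored schedule, then
\[\sum_{a<k<b}|S_k\triangle S_{k-1}|\le2(b-a)\bigl(|S_b|-|S_a|\bigr).\]
\end{lemma}

\begin{proof}
Let $\gamma_k=\Phi_k(S_k)-\Phi_k(S_{k-1})$. For $a<k<b$, Lemma \ref{lem_settle}
gives $\gamma_k\ge|S_k\triangle S_{k-1}|$. Property 2 at the checkpoint $b$ gives
$\gamma_b\ge0$. It therefore suffices to bound $\sum_{a<k\le b}\gamma_k$.

Fix $k$ with $a<k\le b$. Since $\Phi_i(S)=\Phi_{i-1}(S)+2|S|$ for all $i$ and $S$,
\[\Phi_k(S_k)=\Phi_a(S_a)+\sum_{i=a+1}^k\bigl(\gamma_i+2|S_{i-1}|\bigr).\]
On the other hand, property 2 at the checkpoint $a$ gives
\[\Phi_k(S_k)=\Phi_a(S_k)+2(k-a)|S_k|\le\Phi_a(S_a)+2(k-a)|S_k|.\]
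Comparing the two, we obtain
\begin{equation}
\label{eq_window}
0\le\sum_{i=a+1}^k\gamma_i\le2\sum_{i=a}^{k-1}\bigl(|S_k|-|S_i|\bigr).
\end{equation}
In particular, $|S_k|$ is at least the average of $|S_a|,\dots,|S_{k-1}|$. By
induction, $|S_k|\ge|S_a|$ for all $a\le k\le b$. So for $k=b$, each of the $b-a$
terms on the right of \eqref{eq_window} is at most $|S_b|-|S_a|$.
\qed
\end{proof}

\begin{proof}\textit{(Theorem \ref{thm_upper})}
The output of Algorithm \ref{alg_exact} is a schedule by Lemma \ref{lem_settle},
and it is anchored by construction. Now take any schedule anchored at the square
checkpoints, and divide its switches into two kinds.

\textbf{Switches at checkpoints:} If $j^2-1>\deg(v)$, then $v$ lies in both
$S_{j^2-1}$ and $S_{j^2}$. So $v$ switches at no more than $\sqrt{\deg(v)+1}$
checkpoints.

\textbf{Switches between checkpoints:} Let $y_j=n-|S_{j^2}|$, so that $y_0=n$ and
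$y_p=0$. By Lemma \ref{lem_window}, the number of these switches is at most
\[\sum_{j=0}^{p-1}2(2j+1)(y_j-y_{j+1})=2n+4\sum_{j=1}^{p-1}y_j.\]
A node $v$ is counted in $y_j$ only if $j^2\le\deg(v)$, so the last sum is at most
$\sum_v\sqrt{\deg(v)}$.

The turnover is therefore at most
$2n+5\sum_v\sqrt{\deg(v)+1}\le7\sum_v\sqrt{\deg(v)+1}$.
\qed
\end{proof}

Algorithm \ref{alg_exact} solves NP-hard problems, since the maximizers of
$\Phi_1$ are the maximum independent sets. However, Definition \ref{def_anchored}
compares the set at a checkpoint only with the other sets of the same schedule.
Whenever such a comparison fails, it hands us a better set for that checkpoint.

\begin{algorithm}
\caption{Schedule by Local Improvement}
\label{alg_poly}
\hspace*{\algorithmicindent}\textbf{Input} graph $G$ and checkpoints $k_0,\dots,k_p$\\
\hspace*{\algorithmicindent}\textbf{Output} a schedule of $G$
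\begin{algorithmic}[1]
\State for every checkpoint $a$, set $S_a\gets\Settle_a(\emptyset)$
\State for every other $k\le k_p$, in increasing order, set $S_k\gets\Settle_k(S_{k-1})$
\If{$\Phi_a(S_k)>\Phi_a(S_a)$ for some checkpoint $a$ and some $k\le k_p$}
  \State for one such pair, set $S_a\gets\Settle_a(S_k)$ and go to line 2
\EndIf
\State \Return $S_0,\dots,S_{k_p}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm_poly}
Algorithm \ref{alg_poly} outputs an anchored schedule in polynomial time. With the
square checkpoints, its turnover is at most
$7\sum_v\sqrt{\deg(v)+1}\le7\sqrt n\cdot\tau(G)$.
\end{theorem}

\begin{proof}
\textit{Correctness}: Every $S_k$ is an outcome of $\Settle_k$, and so is a
$k$-equilibrium. When the algorithm stops, line 2 guarantees property 1 and line 3
guarantees property 2. The bound follows from Theorem \ref{thm_upper} and from
$\tau(G)\ge n$.

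\textit{Running time}: Consider the integer $\sum_a\Phi_a(S_a)$, summed over the
checkpoints. Line 2 does not change it, and line 4 increases it. As $k_p\le4n$,
its absolute value is $O(n^3)$. Hence there are $O(n^3)$ iterations, and each
takes polynomial time by Lemma \ref{lem_settle}.
\qed
\end{proof}

\begin{remark}
\label{rem_types}
The bound fails if two types of agents have thresholds that rise at different
moments. Split a clique into halves $X$ and $Y$, and let their thresholds pass
through $(1,0),(1,2),(3,2),(3,4),\dots$ until the larger one is $n/2$. Suppose
that the thresholds are $k$ and $k-1$, and let $S$ be an equilibrium. Then
$|S|\le k$, or a producer would quit, and $|S|\ge k$, or a node of threshold $k$
would join. Every producer thus has $k-1$ supporting neighbors, and must belong to
the half with threshold $k$. So consecutive equilibria are disjoint, and the
turnover is $\Omega(n^2)$.
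\end{remark}

\section{More Results on Schedules}
\label{sec_more}

With the worst case settled, we turn to three finer questions. The proofs for
this section are in the appendix.

\subsection{Approximating the Turnover}
\label{sec_gap}

A particular graph may allow far less turnover than Theorem \ref{thm_poly}
promises. It turns out to be hard to tell even the best graphs from the worst. The
reduction equips the Oscillator Gadget with a brake that can be applied only if a
given formula is satisfiable.

\begin{theorem}
\label{thm_gap}
Given a graph $G$ with $n>6000^2$ nodes, it is NP-hard to distinguish between the
following cases:
\begin{enumerate}
\item $G$ has a nested schedule, that is, $\tau(G)=n$.
\item $\tau(G)\ge n^{3/2}/6000$.
\end{enumerate}
In particular, deciding whether a nested schedule exists is NP-complete, and
unless P$=$NP no polynomial time algorithm approximates $\tau(G)$ within a factor
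of $o(\sqrt n)$.
\end{theorem}

See Appendix \ref{app_gap} for the proof.

\subsection{Pairs of Patterns}

Suppose now that the cost drops only once, from threshold $a$ to threshold $b$. Let
NESTED$(a,b)$ be the problem of deciding whether a given graph has an
$a$-equilibrium that is contained in a $b$-equilibrium. The algorithm of \cite{GN}
shows that the answer to NESTED$(1,2)$ is always positive.

\begin{theorem}
\label{thm_pairs}
Fix integers $1\le a<b$.
\begin{enumerate}
\item If $b=a+1$, then every graph has an $a$-equilibrium contained in a
$b$-equilibrium, and such a pair can be found in polynomial time.
\item If $b\ge a+2$, then NESTED$(a,b)$ is NP-complete.
\end{enumerate}
\end{theorem}

See Appendix \ref{app_pairs} for the proof. By the first part, any single step of
a schedule can be made without anyone quitting. The turnover in Theorem
\ref{thm_lower} arises because the choices that suit different steps are
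incompatible.

\subsection{Agents Who Switch Often}

Theorem \ref{thm_upper} bounds the average number of switches per agent by
$7\sqrt n$, whereas Theorem \ref{thm_lower} with $h=2$ forces a single agent to
switch $\Omega(n)$ times. The following theorem gives the tight trade-off between
these extremes.

\begin{theorem}
\label{thm_tail}
Let $t$ be an integer.
\begin{enumerate}
\item If $1\le t\le n$, then every graph with $n$ nodes has a schedule, depending
on $t$ and computable in polynomial time, in which at most $4n^2/t^2$ nodes switch
more than $2t$ times.
\item If $\sqrt n\le t\le n/80$, then in some graph with $n$ nodes,
$\Omega(n^2/t^2)$ nodes switch more than $2t$ times in every schedule.
\end{enumerate}
\end{theorem}

See Appendix \ref{app_tail} for the proof.

\appendix
\section{Proofs of Section \ref{sec_more}}

\subsection{Proof of Theorem \ref{thm_gap}}
\label{app_gap}

We reduce from 3SAT. Given a formula with $\nu$ variables and $\mu$ clauses, we add
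$\nu$ variables that appear in no clause, and call the result $\varphi$. If
$\varphi$ is satisfiable, it then has a satisfying assignment in which exactly
$\nu$ of the $2\nu$ variables are true. Let $h=\max\{500,\nu,\mu\}$ and $q=3h^2$.
Note that $4\nu$, $\nu+\mu$ and $h+\mu$ are all at most $q$.

The offset graph $H$ consists of $\Osc(h,h)$ and the following parts.
\begin{itemize}
\item There are two \emph{Literal Cliques}, all of whose nodes have offset $-\nu$.
One contains a node for each of the $2\nu$ positive literals, and the other a node
for each of the $2\nu$ negative literals. Each also contains $2q$ \emph{Spare
Nodes}. Every literal is adjacent to its negation.
\item There is a \emph{Brake Clique}, made of $q$ \emph{Brake Nodes} and $2q$ Spare
Nodes, all with offset $0$.
\item There are $4q$ \emph{Late Nodes}, with offset $q$.
\item Each clause has a \emph{Clause Node}, with offset $-1$, which is adjacent to
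the literals of the clause.
\end{itemize}
Every Hub Node and every Clause Node is adjacent to all Brake Nodes and to all
Late Nodes. There are no other edges. In particular, Spare Nodes have no neighbors
outside their cliques, and the Hub Nodes and Clause Nodes together form an
independent set, which we denote by $I$. The number of nodes of $H$ is at most
$4q+5q+3q+4q+q=17q$.

\begin{lemma}
\label{lem_sound}
If $\varphi$ is unsatisfiable and $0\le k\le q$, then every $k$-equilibrium of $H$
restricts to a $k$-equilibrium of $\Osc(h,h)$.
\end{lemma}

\begin{proof}
No Late Node produces, since its load is at least $q\ge k$. Lemma
\ref{lem_reservoir} applies to each Literal Clique with $r=\nu$, and to the Brake
Clique with $r=0$, where in each case $R$ is the set of Spare Nodes of the clique.

By the second part of that lemma, a literal and its negation do not both produce.
So some truth assignment makes all producing literals true. This assignment
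violates a clause, and no literal of that clause produces. By the first part of
the lemma at most $k$ Brake Nodes produce, so the corresponding Clause Node has
load at most $k-1$, and it produces. By the second part again, no Brake Node
produces. Hence no node of the Oscillator Gadget has a supporting neighbor outside
the gadget.
\qed
\end{proof}

For the other direction we need a nested schedule for a clique on its own.

\begin{lemma}
\label{lem_queue}
Let an offset graph be a clique on nodes $v_1,v_2,\dots$ with
$o(v_1)\le o(v_2)\le\cdots$. Then for every integer $k$, the set
$\{v_i: i+o(v_i)\le k\}$ is a $k$-equilibrium.
\end{lemma}

\begin{proof}
The set has the form $\{v_1,\dots,v_m\}$ for some $m\ge0$. If $i\le m$, the load
of $v_i$ is $m-1+o(v_i)<m+o(v_m)\le k$. If $i>m$, the load is
$m+o(v_i)\ge m+o(v_{m+1})\ge k$, because $m+1+o(v_{m+1})>k$.
\qed
\end{proof}

\begin{lemma}
\label{lem_complete}
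If $\varphi$ is satisfiable, then $H$ has $k$-equilibria $S_k$, for all integers
$k$, such that $S_k\subseteq S_{k+1}$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment with exactly $\nu$ true variables. Each Literal Clique
then contains $\nu$ true literals and $\nu$ false ones. We give every node an entry
time $\eta(v)$, and set $S_k=\{v:\eta(v)\le k\}$.
\begin{itemize}
\item A Clock Node or a Late Node $v$ enters at $o(v)+1$.
\item We list the clique $K$ of the Oscillator Gadget with the Follower Nodes
first, and the Brake Clique with the Brake Nodes first. In each list, the $i$-th
node $v_i$ enters at $i+o(v_i)$. The Brake Nodes thus enter at $1,\dots,q$.
\item In each Literal Clique the nodes enter one at a time: the true literals at
$1-\nu,\dots,0$, the Spare Nodes at $1,\dots,2q$, and the false literals at
$2q+2,\dots,2q+\nu+1$.
\item A node $v\in I$ enters at $\deg(v)+o(v)+1$.
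\end{itemize}
All nodes outside $I$ enter by time $4q$. The nodes of $I$ have degree at least
$5q$, so they enter after time $4q$. We check that $S_k$ is a $k$-equilibrium.

\textbf{Case 1:} $k\le4q$. No node of $I$ produces. So the load of a Clock Node or
a Late Node equals its offset, and it plays its best response. The clique $K$ and
the Brake Clique receive no support from outside, so their nodes play their best
responses by Lemma \ref{lem_queue}.

Next, consider a Literal Clique, and let $m$ be its number of producers. If
$k\le2q$, then $m=\max\{0,k+\nu\}$. No false literal has entered, so a producer has
no supporting neighbor outside the clique, and its load is $m-1-\nu=k-1$. A
non-producer has load at least $m-\nu\ge k$. If $k>2q$, then
$m=\min\{k+\nu-1,\,2q+2\nu\}$. A producer has at most one supporting neighbor
outside the clique, so its load is at most $m-\nu\le k-1$. If there is a
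non-producer, then $m=k+\nu-1$ and the non-producer is a false literal. Its
negation produces, so its load is $m+1-\nu=k$.

It remains to see that every $v\in I$ has load at least $k$. For $k<0$ this holds
because $o(v)\ge-1$. For $0\le k\le q$, the node $v$ is supported by $k$ Brake
Nodes. If $v$ is a Clause Node it is also supported by a true literal, which
cancels its offset. For $q<k\le4q$, all Brake Nodes and Late Nodes produce, and
the load is at least $5q-1$.

\textbf{Case 2:} $k>4q$. All nodes outside $I$ produce. For such a node $v$, the
quantity $\deg(v)+o(v)$ is at most $2q+2$ in $K$, at most $2q+\nu+\mu$ in a Literal
Clique, at most $3q+h+\mu$ in the Brake Clique, and at most $q+h+\mu$ for a Clock
Node or a Late Node. So its load is at most $4q<k$, as required. Since $I$ is
independent, a node $v\in I$ has load exactly $\deg(v)+o(v)$, which is less than
$k$ iff $\eta(v)\le k$.
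\qed
\end{proof}

\begin{proof}\textit{(Theorem \ref{thm_gap})}
Let $G=G(H,17q)$, which can be built in polynomial time. Its number of nodes
satisfies $6000^2<51q\le n\le68q=204h^2$. If $\varphi$ is satisfiable, then $G$ has
a nested schedule by Lemmas \ref{lem_complete} and \ref{lem_pool}. Otherwise,
Lemmas \ref{lem_pool}, \ref{lem_sound} and \ref{lem_followers} show, as in the
proof of Theorem \ref{thm_lower}, that each Follower Node switches at least $2h+1$
times in every schedule. Hence
\[\tau(G)\ge\binom h2(2h+1)\ge\frac{h^3}{2}
\ge\frac12\Bigl(\frac{n}{204}\Bigr)^{3/2}\ge\frac{n^{3/2}}{6000}.\]
Finally, the sets $S_0,\dots,S_n$ certify a nested schedule, so the existence
problem is in NP.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm_pairs}}
\label{app_pairs}

\begin{proof}
\textbf{Part 1.} Start with $A=\emptyset$, and repeat the round
\[B\gets\Settle_{a+1}(A),\qquad A\gets\Settle_a(B)\]
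until a round ends with $A\subseteq B$. At that point $A$ and $B$ are the required
equilibria. To bound the number of rounds, we follow $\Psi(S)=a|S|-e(S)$ along the
whole process. A node with $d$ supporting neighbors changes $\Psi$ by $a-d$ when it
joins, and by $d-a$ when it quits. Under both thresholds, a node joins only if
$d\le a$ and quits only if $d\ge a$, so $\Psi$ never decreases. If a round ends with
$A\not\subseteq B$, then some node joined under threshold $a$. That node had
$d\le a-1$, so $\Psi$ increased. Since $\Psi$ starts at $0$ and never exceeds $an$,
there are at most $an+1$ rounds.

\textbf{Part 2.} The problem is clearly in NP. Let $w=b-a+1\ge3$. In \emph{Linear
$w$-SAT}, the input is a CNF formula in which every clause has exactly $w$ literals
on distinct variables, and any two clauses share at most one variable. Deciding
the satisfiability of such formulas is NP-complete for every fixed $w\ge3$
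\cite{PSR,Scheder}.

Given such a formula, let $G_0$ have a node for each of the two literals of every
variable, and a node for each clause. Join every literal to its negation, and every
clause to its literals and to all other clauses. Let $G$ be obtained by attaching
$a-1$ private leaves to every node of $G_0$. If there are any leaves then $a\ge2$,
and so they produce under both thresholds. Therefore $G$ is a positive instance of
NESTED$(a,b)$ iff $G_0$ is a positive instance of NESTED$(1,w)$.

We claim that the set $L$ of all literals is the only $w$-equilibrium of $G_0$. It
is a $w$-equilibrium, since under $L$ a literal has one supporting neighbor and a
clause has $w$. Suppose that in some $w$-equilibrium a clause $D$ produces, along
with $j$ other clauses. A non-producing literal of $D$ has at least $w\ge3$
supporting neighbors, so it belongs to a producing clause other than $D$. By
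linearity, different literals of $D$ give different clauses. So at most $j$
literals of $D$ do not produce, and $D$ has at least $j+(w-j)=w$ supporting
neighbors, a contradiction. Hence no clause produces, and then all literals do.

A subset of $L$ is a $1$-equilibrium iff it contains exactly one literal of every
variable and at least one literal of every clause. Such a subset exists iff the
formula is satisfiable.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm_tail}}
\label{app_tail}

\begin{proof}
For the first part, let $\ell=\lceil n/t\rceil\le2n/t$, and run Algorithm
\ref{alg_poly} with the checkpoints $0,\ell,2\ell,\dots,t\ell$. Summing Lemma
\ref{lem_window} over consecutive checkpoints shows that there are at most
$2\ell n\le4n^2/t$ switches between checkpoints. Each node switches at no more than
$t$ checkpoints. So a node with more than $2t$ switches has more than $t$ of them
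between checkpoints, and there are at most $4n^2/t^2$ such nodes.

For the second part, let $h=\lfloor n/(40t)\rfloor$. The assumptions on $t$ give
$2\le h\le t$, and Theorem \ref{thm_lower} provides $\binom h2=\Omega(n^2/t^2)$
nodes that switch more than $2t$ times in every schedule.
\qed
\end{proof}

\end{document}
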